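\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hD}{\hat\Delta}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1}\ }
\allowdisplaybreaks

\begin{document}
\title{Personalized Federated Bandits:\\ The Exact Regret Constant at Polynomial Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the personalized federated multi-armed bandit (PF-MAB) model of Shi, Shen and Yang, with $M$ clients, $K$ arms and a loss $C$ per client for each communication round. The optimal coefficient $c^*$ of $\log T$ in the regret is determined for Gaussian rewards, and an algorithm is given that approaches it in finite time. For subgaussian rewards with gaps in $[d,1]$, every degree of personalization and every $T\ge\max\{MK,4\}$, its regret is at most
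\[
(1+O(\theta))\,c^*\log T+O\Big(M(K+C)\log\frac{MK}{d}\Big),\qquad \theta=\min\Big\{1,\frac{\log(MKd^{-1}\log T)}{\log T}\Big\}^{1/4},
\]
with absolute constants. The best earlier guarantee for this model loses a constant factor and needs a horizon doubly exponential in $1/d$. We also determine the communication needed to attain $c^*$ as $T\to\infty$. With scheduled rounds, it is two rounds in expectation and three in the worst case. If clients may initiate rounds, it is one in expectation.
\end{abstract}

\section{Introduction}

In federated learning, clients with different data learn together through a server, and a model that is good on average may serve a particular client poorly. \citet{shi} brought this tension to bandits, with channel selection and recommendation as applications. In their PF-MAB model, a client observes only local rewards but is judged on a mixture of her own means and the population average. She must therefore pull arms that she knows to be bad, because other clients need the samples.

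Their main theorem gives logarithmic regret for the \textsc{PF-UCB} algorithm. They asked for a tight lower bound, and for an analysis of exploration lengths that adapt to the gaps. \citet{reda} proved the lower bound that they had conjectured, in a model with general weights. \citet{shidani} then matched that bound up to an absolute factor with the algorithm CExp$^2$, using $2+o(1)$ expected rounds. Two gaps remain. The factor in that analysis is in the hundreds, and the lower bound is itself not exact. Moreover, the analysis starts only when $\log\log T\ge2/d$, where $d$ is the smallest gap. We close both gaps.

\begin{itemize}
\item \textbf{Exact constant.} We give a lower bound $c^*\log T$ that can be strictly larger than that of \citet{reda}. The Personalized Federated Estimate--Verify--Commit (\textsc{PF-EVC}) algorithm attains it, for every weight matrix with a positive diagonal.
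\item \textbf{Finite horizons.} In PF-MAB with gaps at most one, the regret is $O(c^*\log T)$ for all $T\ge\max\{MK,4\}$. For each fixed $\epsilon>0$, it is at most $(1+\epsilon)c^*\log T$ once $T$ exceeds a polynomial in $MK/d$. Both statements hold up to an additive term that is independent of $T$ and logarithmic in $1/d$.
\item \textbf{Closed form.} An explicit formula gives $c^*$ up to absolute factors. It shows that the bound for \textsc{PF-UCB} can be too large by a factor of order $M$, and by an unbounded factor even when $M=K=2$.
\item \textbf{Communication.} The constant $c^*$ is attainable with at most three scheduled rounds, whereas a limit of two rules out logarithmic regret. With client-initiated rounds, $1+o(1)$ expected rounds suffice, and this is optimal.
\end{itemize}

\section{Problem Formulation}

\subsection{PF-MAB}

\mypara{Clients and mixed models.} There are $M$ clients, $K\ge2$ arms and a known horizon $T$. In each slot $t$, every client $m$ must pull an arm $\pi_m(t)$. Arm $k$ gives her an independent $1$-subgaussian reward with mean $\mu_{k,m}\in\mathbb R$. Her mixed means are
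\[
\mu'_{k,m}=\sum\nolimits_n w_{n,m}\mu_{k,n},\qquad w_{n,m}=\alpha\mathbf 1\{n=m\}+\gamma_{n,m},
\]
where $\alpha\in[0,1]$ and the weights are known. In PF-MAB, $\gamma_{n,m}=\gamma:=(1-\alpha)/M$, and we write $\beta=\alpha+\gamma$.

Statements that do not name PF-MAB hold for \emph{general weights}, meaning $0\le\gamma_{n,m}\le\gamma\le1$, $\sum_nw_{n,m}=1$ and $w_{m,m}>0$. With $\alpha=0$, this covers every matrix of \citet{reda} with a positive diagonal.

As in earlier work, each client has a unique optimal mixed arm $k^*_m$. With $\Delta_{k,m}=\mu'_{k^*_m,m}-\mu'_{k,m}$ and $T_c$ communication rounds, the regret is
\[
R(T)=\Eb\Big[\sum\nolimits_{t\le T}\sum\nolimits_m\Delta_{\pi_m(t),m}+CMT_c\Big].
\]

\mypara{Communication.} In a round, the clients send messages to the server and receive a broadcast. Between rounds, a client may adapt to her own rewards. An algorithm is \emph{scheduled} if the time of its first round is fixed in advance, and each round decides whether and when the next takes place. In the \emph{client-initiated} model, any client may also call a round at the end of any slot. All randomization is private.

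\subsection{Gap Notation}

Let $d_{k,m}=\min\{1,\Delta_{k,m}\}$ for $k\ne k^*_m$, and let $d_{k^*_m,m}=\min_{k\ne k^*_m}d_{k,m}$. Put
\[
d_k=\min_md_{k,m},\qquad d=\min_kd_k,\qquad D=\max\{1,\max_{k,m}\Delta_{k,m}\},\qquad S_k=\sum\nolimits_n\sqrt{d_{k,n}}.
\]
Means in $[0,1]$ give $D=1$. The notation $O(\cdot)$ hides absolute constants, unless an instance is fixed and $T\to\infty$.

\section{Lower Bound Analysis}

An \emph{allocation} $x$ has entries $x_{k,n}\in(0,\infty)$ for $k\ne k^*_n$, and $x_{k^*_n,n}=\infty$. Define
\begin{equation}\label{eq:program}
\begin{aligned}
c^*=\min_x\ &\sum\nolimits_m\sum\nolimits_{k\ne k^*_m}\Delta_{k,m}x_{k,m}\\
\text{subject to }\ &V_{k,m}(x):=\sum_nw_{n,m}^2\Big(\frac1{x_{k,n}}+\frac1{x_{k^*_m,n}}\Big)\le\frac{\Delta_{k,m}^2}2\quad\text{for all }m\text{ and }k\ne k^*_m.
\end{aligned}
\end{equation}
This convex program attains its minimum, because feasibility forces $x_{k,m}\ge2w_{m,m}^2/\Delta_{k,m}^2$ and the sublevel sets are compact.

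A \emph{Gaussian instance} has unit-variance Gaussian rewards and unique optimal arms. An algorithm is \emph{consistent} if $R(T)=o(T^a)$ for every $a>0$ on every Gaussian instance. All proofs are in the appendix.

\begin{theorem}\label{thm:lower}
Every consistent algorithm has $\liminf_{T\to\infty}R(T)/\log T\ge c^*$ on every Gaussian instance, even if communication is free.
\end{theorem}

This is a bound of the type of \citet{graves}. The regret bound of \citet{reda} constrains the variance of each arm separately, whereas \eqref{eq:program} constrains the variance of a difference, as their bound for best arm identification does. Every allocation feasible here is feasible there, but not conversely. For example, take PF-MAB with $M=K=2$ and $0<\alpha<1$, and let the clients prefer different arms by the same gap $\Delta$. Their constant is $4\beta^2/\Delta$, while $c^*=4(\beta^2+\gamma^2)/\Delta$.

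The size of $c^*$ is described by
\begin{equation}\label{eq:H}
H=\sum_{k,m}\frac{\alpha^2}{d_{k,m}}+\sum_k\frac{\gamma^2S_k^2}{d_k^2}.
\end{equation}

\begin{lemma}\label{lem:closed}
It holds that $c^*\le16DH$. In PF-MAB with $D=1$, also $H\le2c^*$.
\end{lemma}

The next theorem shows that some communication is unavoidable.

\begin{theorem}\label{thm:commlower}
Consider PF-MAB with $\alpha<1$ and $M\ge2$.
\begin{enumerate}
\item[(a)] Suppose that a scheduled algorithm has regret $O(\log T)$ on each Gaussian instance. Then on some Gaussian instance, $\Pb(T_c\ge2)\to1$, and $\Pb(T_c\ge3)>0$ for all large $T$.
\item[(b)] Suppose that a client-initiated algorithm has regret $o(T)$ on each Gaussian instance. Then $\limsup_{T\to\infty}\Eb T_c\ge1$ on some Gaussian instance.
\end{enumerate}
\end{theorem}

\section{\textsc{PF-EVC} Algorithm}

\subsection{Challenges}

The optimal allocation depends on the unknown gaps. Estimating them by uniform exploration can cost far more than $c^*\log T$ until $T$ is enormous. The estimation stage must therefore have a cost proportional to $c^*$ itself. For this we use the inverse-square-root weights that \citet{shi} proposed as a heuristic, but only for clients whose gap has already been measured.

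Waiting is a second obstacle. In a synchronous phase, a client with two active arms waits for one with $K$ active arms and loses reward meanwhile. We let clients advance at their own pace, and serve their shared requests in order of increasing precision.

Finally, a wrong estimate can cause a long and costly exploration. We tie the permitted length of each stage to the confidence of its estimates.

\subsection{Algorithm Design}

\mypara{Estimation.} The subroutine $\textsc{Elim}(\eta,\lambda)$ takes an accuracy $\eta\in(0,1/4]$ and a confidence parameter $\lambda\ge\max\{1,\log(MK)\}$. Set
\[
\ell=256\lambda/\eta^2,\qquad \eps_r=2^{1-r}\sqrt\eta\quad(r\ge1).
\]
Client $m$ starts by entering \emph{level} $1$ with active set $A_m=[K]$. When she enters level $r$, the server opens the following tasks for each $k\in A_m$. Every task uses fresh samples.
\begin{itemize}
\item \emph{Local task $(k,m,r)$.} Client $m$ pulls arm $k$ exactly $1+\lfloor\alpha^2\ell/\eps_r^2\rfloor$ times and obtains the sample mean $\bar\mu^{l}_{k,m}(r)$.
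\item \emph{Global task $(k,r)$, unless it was opened before.} Let $E$ be the set of clients that have eliminated $k$ at the time of opening. For $n\in E$, let $u_n=\min\{1,\hD_{k,n}\}$, where $\hD_{k,n}$ was recorded at the elimination. Each client $n$ pulls arm $k$ exactly $1+\lfloor2\gamma^2\ell q_n/\eps_r^2\rfloor$ times and obtains the sample mean $\bar\mu^g_{k,n}(r)$, where
\[
q_n=M\quad(n\notin E),\qquad q_n=\sum\nolimits_{i\in E}\sqrt{u_i/u_n}\quad(n\in E).
\]
\end{itemize}
The \emph{length} of a task is its largest quota. A task is finished when it has been served for that many slots.

Slots are counted from the start of the run. In an odd slot, each client serves one of her unfinished local tasks. In an even slot, all clients serve the unfinished global task of lowest level, with ties broken by arm index. A task may thus be interrupted and resumed. A client with no pull due plays any arm of $A_m$ and discards the reward.

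Rounds take place at times $t_1,t_2,\dots$, where $t_1$ is $2K$ times the largest length of a level-$1$ task and $t_{i+1}=\lfloor3t_i/2\rfloor$. In a round, the clients upload the sample means of finished tasks. Client $m$ \emph{completes} her current level $r$ if the tasks $(k,m,r)$ and $(k,r)$ are finished for all $k\in A_m$. The server then computes
\[
\bar\mu'_{k,m}=\alpha\bar\mu^l_{k,m}(r)+\sum\nolimits_n\gamma_{n,m}\bar\mu^g_{k,n}(r)\qquad(k\in A_m).
\]
It eliminates every $k$ whose empirical gap $\max_{i\in A_m}\bar\mu'_{i,m}-\bar\mu'_{k,m}$ exceeds $\eps_r$, and records this gap as $\hD_{k,m}$. If a single arm $a_m$ remains, the client is \emph{done}, although she continues to serve global tasks. Otherwise she enters level $r+1$. All eliminations of a round precede the opening of new tasks.

The run \emph{succeeds} when all clients are done. It is aborted if this has not happened within $\lfloor e^\lambda\rfloor$ slots.

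\mypara{Verification.} After a successful run, let $\hat x$ solve \eqref{eq:program} with $(a_m,\hD_{k,m})$ in place of $(k^*_m,\Delta_{k,m})$. Let $\hD_{\min}$ be the smallest recorded gap, and set
\[
y_{k,n}=\min\Big\{\hat x_{k,n},\frac4{\eta\hD_{\min}^2}\Big\},\qquad N_{k,n}=\Big\lceil\frac{1+\eta}{(1-2\eta)^2}\,y_{k,n}\log T\Big\rceil .
\]
The \emph{test} has length $\max_n\sum_kN_{k,n}$. Client $n$ takes $N_{k,n}$ fresh samples of each arm $k$, with mean $\hat\mu_{k,n}$, and plays $a_n$ in her spare slots. In one round at the end, the server accepts if
\begin{equation}\label{eq:test}
Z_{k,m}:=\sum\nolimits_nw_{n,m}(\hat\mu_{a_m,n}-\hat\mu_{k,n})\ge(1-2\eta)\hD_{k,m}\quad\text{for all }m\text{ and }k\ne a_m.
\end{equation}

Algorithm~\ref{alg} combines the two stages. To \emph{commit} means that each client $m$ plays $a_m$ for the remaining time, with no further communication. Everything stops at time $T$.

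\begin{algorithm}[ht]
\caption{\textsc{PF-EVC}}\label{alg}
\begin{algorithmic}[1]
\State Define $\lambda_j=2^j\log(MK\log^2T)$ and $\eta_j=(\lambda_j/\log T)^{1/4}$ for $j\ge0$
\For{epochs $j=0,1,\dots$ with $\eta_j\le1/4$}
\State Run $\textsc{Elim}(\eta_j,\lambda_j)$
\If{the run succeeded and its test has length at most $e^{\lambda_j}$}
\State Perform the test; commit if it accepts, and leave the loop otherwise
\EndIf
\EndFor
\State Run $\textsc{Elim}(1/4,\log T)$ and commit if it succeeds \Comment{final run}
\end{algorithmic}
\end{algorithm}

\mypara{Remarks.} The algorithm is scheduled and performs at most one test. Clients upload only sample means, and no bound on the gaps is required.

\section{Regret Analysis}

Our main result is the following finite-time bound.

\begin{theorem}\label{thm:main}
Let $T\ge\max\{MK,4\}$, and put
\[
\Lambda=\log\frac{MK}d,\qquad\theta=\min\Big\{1,\frac{\Lambda+\log\log T}{\log T}\Big\}^{1/4}.
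\]
On every $1$-subgaussian instance, \textsc{PF-EVC} satisfies
\[
R(T)\le\big(c^*+O(\theta DH)\big)\log T+O\big(M(DK+C)\Lambda\big).
\]
In particular, $R(T)/\log T\to c^*$ on every Gaussian instance.
\end{theorem}

By Lemma~\ref{lem:closed}, the error in PF-MAB is a fraction of the leading term.

\begin{corollary}\label{cor:main}
In PF-MAB with gaps at most one, for all $\alpha\in[0,1]$ and $T\ge\max\{MK,4\}$,
\[
R(T)\le(1+O(\theta))\,c^*\log T+O\big(M(K+C)\Lambda\big).
\]
Here $\theta\le1$ always. For $\epsilon\in(0,1)$, we have $\theta\le\epsilon$ once $T\ge(MK/(\epsilon d))^{c/\epsilon^4}$, where $c$ is an absolute constant.
\end{corollary}

For comparison, the coefficient of $\log T$ in Corollary~2 of \citet{shi} has order\footnote{That corollary has $\min_{n:k^*_n\ne k}\Delta_{k,n}$ in place of $d_k$. The two agree in the examples below. In general $d_k$ is needed, since an optimal arm must also be sampled by other clients. If $M=K=2$, $\alpha=1/2$, and the clients prefer different arms with gaps $\delta$ and $1$, the printed expression has order $1/\delta$, whereas $c^*\ge2\gamma^2/\delta^2$.}
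\[
H_{\rm UCB}=\sum_m\sum_{k\ne k^*_m}\Big(\frac\alpha{\Delta_{k,m}}+\frac{\gamma\Delta_{k,m}}{d_k^2}\Big).
\]
Take $K=2$ and let all clients prefer the same arm. Any gaps can be realized when $\alpha>0$, because the weight matrix is invertible.
\begin{itemize}
\item With $\alpha=1/2$ and gaps $(1,M^{-3},\dots,M^{-3})$, we get $c^*=\Theta(M^4)$ and $H_{\rm UCB}=\Theta(M^5)$.
\item With $M=2$, gaps $(1,\delta)$ and $\gamma=\sqrt\delta\le1/4$, we get $c^*=\Theta(\delta^{-1})$ and $H_{\rm UCB}=\Theta(\delta^{-3/2})$.
\end{itemize}

We now state the components of the proof. In the analysis, runs and tests continue to their own ends even beyond time $T$, and a commitment is charged for $T$ slots. This can only increase the regret. The \emph{loss} of a set of pulls is the sum of their gaps.

Call a run of \textsc{Elim} \emph{good} if, for every finished task of every level $r$, the resulting quantities $\alpha\bar\mu^l_{k,m}(r)$ or $\sum_n\gamma_{n,m}\bar\mu^g_{k,n}(r)$, $m\in[M]$, are within $\eta\eps_r/4$ of their true values.

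\begin{lemma}\label{lem:good}
Given the history before it, a run is good with probability at least $1-e^{-4\lambda}$. In a good run:
\begin{enumerate}
\item[(a)] no client eliminates her optimal arm, and every recorded gap satisfies $|\hD_{k,m}-\Delta_{k,m}|\le\eta\hD_{k,m}$;
\item[(b)] if $k\in A_m$ while client $m$ is at level $r\ge2$, then $\Delta_{k,m}\le3\eps_r$ and $d_{k,m}\le3\eps_r$.
\end{enumerate}
\end{lemma}

For a run with parameters $(\eta,\lambda)$, write $Q=MK+H\lambda\eta^{-3}$.

\subsection{Exploration Loss}

A \emph{helping pull} is one that counts toward the quota of a client in the set $E$ of a global task.

\begin{lemma}\label{lem:help}
In a good run with $\rho$ rounds, the helping pulls have loss $O(D(Q+MK\rho))$.
\end{lemma}

\subsection{Waiting Loss}

All other pulls, including those made while waiting, are controlled by the speed at which clients advance. For each level $r$ that client $m$ enters, let $\tau_m(r)$ be the time at which she completes it, or the end of the run if she never does.

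\begin{lemma}\label{lem:wait}
In a good run, $\sum_m\sum_r\eps_r\tau_m(r)=O(Q)$. The pulls other than helping pulls have loss $O(DQ)$, and the run lasts $O(Q/d)$ slots.
\end{lemma}

\subsection{Verification Loss}

\begin{lemma}\label{lem:test}
Condition on the history up to the end of a successful run in an epoch with parameters $(\eta,\lambda)$.
\begin{enumerate}
\item[(a)] If $a_m\ne k^*_m$ for some $m$, the test accepts with probability at most $1/T$.
\item[(b)] If the run is good, the test rejects with probability at most $MKe^{-16\lambda}$. Its length is $O(K\log T/(\eta d^2))$, and its loss is at most $(1+O(\eta))c^*\log T+DMK$.
\end{enumerate}
\end{lemma}

\subsection{Communication Loss}

\begin{lemma}\label{lem:comm}
Let $J$ be the number of runs plus the number of rounds. Then $\Eb J=O(\Lambda)$. On each fixed instance, $\Eb T_c\to2$.
\end{lemma}

\section{Algorithm Enhancement}

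Two modifications meet the remaining limits of Theorem~\ref{thm:commlower}.

\mypara{Silent verification.} Suppose that a run succeeds at its first round and the test is performed. At the end of the test, client $n$ calls a round unless
\begin{equation}\label{eq:quiet}
\alpha|\hat\mu_{k,n}-\bar\mu^l_{k,n}(1)|+M\gamma|\hat\mu_{k,n}-\bar\mu^g_{k,n}(1)|\le\eta\hD_{\min}/2\quad\text{for all }k.
\end{equation}
If nobody calls, all clients commit. Otherwise the server evaluates \eqref{eq:test} as before.

\mypara{Three rounds.} Execute epoch $0$ only up to its first round. If the run has succeeded and its test has length at most $e^{\lambda_0}$, perform the test and commit on acceptance. In every other case, each client takes $\lceil\log^2T\rceil$ fresh samples of every arm. After one more round, each client commits to her empirically best mixed arm.

\begin{theorem}\label{thm:enhance}
With silent verification, Theorem~\ref{thm:main} still holds and $\Eb T_c\to1$ on each instance. The three-round variant is scheduled, always has $T_c\le3$, and satisfies $\limsup_{T\to\infty}R(T)/\log T\le c^*$ and $\Eb T_c\to2$ on each instance.
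\end{theorem}

\section{Discussions}

First, Corollary~\ref{cor:main} relies on the PF-MAB weights, and no algorithm can satisfy it for all general weights. If every client depends mainly on the samples of one client, all of them lose reward while she learns, and $c^*$ does not account for this. Appendix~\ref{app:star} proves the separation.

Second, $c^*\log T$ is a lower bound only asymptotically and for Gaussian rewards. We do not claim that the exponent $1/4$ or the additive term is optimal, and the constants have not been tuned for practice.

Third, at moderate horizons our bound of $O(\log(MK/d))$ rounds exceeds the $O(\log(2/d))$ bound of \textsc{PF-UCB}. We do not know whether the extra $\log(MK)$ is needed to control the waiting loss.

\section{Related Works}

\mypara{Personalized and collaborative bandits.} The closest works are \citet{shi}, \citet{reda} and \citet{shidani}. Besides CExp$^2$, the last of these analyzes a phased elimination algorithm for general weights, whose bound loses a factor of order $d^{-1}\log(1/d)$. Our subroutine is also a phased elimination, in the tradition of \citet{auer}. Its new elements are the priority schedule and the accounting in Lemma~\ref{lem:wait}.

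\mypara{Instance-optimal bandits.} With free communication, PF-MAB is a structured bandit with $K^M$ joint actions. Asymptotic optimality in structured problems is studied by \citet{graves}, \citet{combes} and \citet{dong}. \citet{wagenmaker} give finite-time bounds whose lower-order terms involve a separate complexity measure. Corollary~\ref{cor:main} bounds the cost of learning the allocation by $c^*$ itself, and includes communication.

\mypara{Few rounds.} The pattern of estimating, verifying and falling back appears in \citet{lattimore}, \citet{jin}, \citet{shidani} and \citet{ren}. For batched linear bandits, \citet{ren} prove that three batches in expectation are necessary and sufficient for asymptotic optimality. This is the analogue of our two expected rounds, although our lower bound must also allow adaptation between rounds. Triggered communication is used in distributed bandits by \citet{wang}. Certifying a global condition through local ones is an idea from distributed monitoring \citep{sharfman}.

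\section{Conclusions}

The optimal regret of Gaussian PF-MAB is $(c^*+o(1))\log T$. A single algorithm approaches this constant at polynomial horizons for every degree of personalization, up to an additive term logarithmic in the inverse gap. Asymptotically, the constant can be attained with no more communication than logarithmic regret already requires.

\appendix

\section{Proofs for the Lower Bound Analysis}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $T_{k,n}$ be the expected number of pulls of arm $k$ by client $n$ under $\mu$. We may assume that the limit inferior is finite. Pass to a sequence of horizons that attains it and along which $T_{k,n}/\log T\to x_{k,n}\in[0,\infty)$ for all $k\ne k^*_n$. Set $x_{k^*_n,n}=\infty$. It suffices to show that $x$ is feasible in \eqref{eq:program}.

Let $\nu$ agree with $\mu$ on every pair $(k^*_n,n)$, and suppose that some $k^*_m$ is strictly suboptimal for client $m$ under $\nu$. Assume first that $\nu$ has unique optimal arms. Let $F$ be the event that client $m$ pulls $k^*_m$ at most $T/2$ times. Consistency gives $\Pb_\mu(F)+\Pb_\nu(F^c)\le T^{-1+o(1)}$. The Bretagnolle--Huber inequality bounds this sum below by $\frac12\exp(-\mathrm{KL}(\Pb_\mu,\Pb_\nu))$. By the chain rule, the divergence is $\frac12\sum T_{k,n}(\mu_{k,n}-\nu_{k,n})^2$. Hence
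\begin{equation}\label{eq:info}
\frac12\sum\nolimits_n\sum\nolimits_{k\ne k^*_n}x_{k,n}(\mu_{k,n}-\nu_{k,n})^2\ge1.
\end{equation}
A tie between two arms of client $n$ defines a proper hyperplane in the free coordinates of $\nu$, since one of the two arms differs from $k^*_n$ and $w_{n,n}>0$. By continuity, \eqref{eq:info} therefore holds without the uniqueness assumption.

Fix $m$ and $k\ne k^*_m$. Raising only $\nu_{k,m}$ shows that $x_{k,m}>0$, so all entries of $x$ are positive. Now put $V=V_{k,m}(x)\in(0,\infty)$, take $s>\Delta_{k,m}/V$, and set
\[
\nu_{k,n}=\mu_{k,n}+sw_{n,m}/x_{k,n},\qquad\nu_{k^*_m,n}=\mu_{k^*_m,n}-sw_{n,m}/x_{k^*_m,n}\qquad(n\in[M]),
\]
with all other means unchanged. No optimal pair moves, and the mixed mean of $k$ gains $sV>\Delta_{k,m}$ on that of $k^*_m$. Thus \eqref{eq:info} gives $s^2V\ge2$. Letting $s\downarrow\Delta_{k,m}/V$ yields $V\le\Delta_{k,m}^2/2$. \qed

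\subsection{Proof of Lemma~\ref{lem:closed}}

For all $k,n$, let
\[
x_{k,n}=16\Big(\frac{\alpha^2}{d_{k,n}^2}+\frac{\gamma^2S_k}{\sqrt{d_{k,n}}\,d_k^2}\Big).
\]
Since $w_{n,m}^2\le2\alpha^2\mathbf1\{n=m\}+2\gamma^2$, we have $\sum_nw_{n,m}^2/x_{k,n}\le(d_{k,m}^2+d_k^2)/8\le d_{k,m}^2/4$. For $k\ne k^*_m$, we also have $d_{k^*_m,m}\le d_{k,m}\le\Delta_{k,m}$. Replacing the entries $x_{k^*_n,n}$ by $\infty$ therefore gives a feasible allocation. Its cost is at most $16DH$, because $\Delta_{k,n}\le Dd_{k,n}$.

For the converse we use a relaxation like that of \citet{reda}. Let $x$ be optimal, and obtain $z$ by replacing each $x_{k^*_n,n}$ with $\max_{k\ne k^*_n}x_{k,n}$. Then $\sum_{k,n}d_{k,n}z_{k,n}\le2c^*$, and $1/z_{k,n}\le1/x_{k,n}+1/x_{i,n}$ for any two distinct arms $k,i$.

Fix $k$ and $m$. Take $i=k^*_m$ if $k\ne k^*_m$, and otherwise let $i$ be the second-best arm of client $m$. When $D=1$, the constraint for this pair gives
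\[
\sum\nolimits_nw_{n,m}^2/z_{k,n}\le d_{k,m}^2/2.
\]
In PF-MAB, this implies $z_{k,m}\ge2\alpha^2/d_{k,m}^2$ and $\gamma^2\sum_n1/z_{k,n}\le d_k^2/2$. By the Cauchy--Schwarz inequality, the latter gives $\sum_nd_{k,n}z_{k,n}\ge2\gamma^2S_k^2/d_k^2$. Thus $\sum_{k,n}d_{k,n}z_{k,n}$ is at least twice each of the two sums in \eqref{eq:H}, and so is at least $H$. \qed

\subsection{Proof of Theorem~\ref{thm:commlower}}

At every client, give arm $1$ mean $0$ and all arms $k\ge3$ mean $-1$. In the instance $(v_1,v_2)$, arm $2$ has mean $v_1$ at client $1$, mean $v_2$ at client $2$, and mean $0$ elsewhere. Its mixed mean is $\beta v_1+\gamma v_2$ for client $1$, $\gamma v_1+\beta v_2$ for client $2$, and $\gamma(v_1+v_2)$ for the others. These values are nonzero in all instances below, so optimal arms are unique.

Client $1$ has the same local model in $(0,1)$ and $(0,-1)$. For each arm, her gaps in these two instances sum to at least $\gamma$.

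\mypara{Part (a).} Let $t_1$ be the time of the first round, or $T$ if there is none. The preceding observation gives $\gamma t_1\le R_{(0,1)}(T)+R_{(0,-1)}(T)$. Hence $t_1\le A\log T$ for some constant $A>0$ and all large $T$.

View the rewards of each client--arm pair as a sequence drawn in advance. Suppose that two instances, with laws $\Pb$ and $\Pb'$, differ only by $h$ in the mean of one sequence. If an event $F$ depends on that sequence only through its first $b$ entries, then
\begin{equation}\label{eq:chi}
\Pb(F)^2\le e^{bh^2}\,\Pb'(F).
\end{equation}
This follows from the Cauchy--Schwarz inequality, as the likelihood ratio of those entries has second moment $e^{bh^2}$.

Let $t_2$ be the time of the second round, or $t_1$ if there is none. Choose $\epsilon>0$ with $A\epsilon^2\le1/8$. Let $F$ be the event that client $2$ pulls arm $2$ at most $b=\lfloor B\log T\rfloor$ times up to time $t_2$. This arm is suboptimal for her in $(-\epsilon,0)$. By Markov's inequality, we can fix $B\ge A$ such that $\Pb_{(-\epsilon,0)}(F)\ge1/2$ for all large $T$.

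Next choose $\delta\in(0,\epsilon)$ so small that $h=2\beta\delta/\gamma$ satisfies $Bh^2\le1/4$. The algorithm is scheduled, so $F$ depends on the rewards of client $1$ only through those collected by time $t_1$. By \eqref{eq:chi},
\[
\Pb_{(-\delta,0)}(F)\ge\tfrac14T^{-1/8}.
\]

Let $F'=F\cap\{T_c\le2\}$, and let $G$ be the event that client $1$ pulls arm $1$ more than $T/2$ times. Arm $1$ is optimal for her in $(-\delta,0)$ and suboptimal in $(-\delta,h)$. Thus $\Pb_{(-\delta,0)}(G^c)$ and $\Pb_{(-\delta,h)}(G)$ are both $O(\log T/T)$.

The event $F'\cap G$ depends on the arm-$2$ rewards of client $2$ only through the first $b$. Indeed, $F'$ is decided by time $t_2$ and fails as soon as a further entry is requested by then, and on $F'$ no later reward of client $2$ reaches client $1$. Applying \eqref{eq:chi} again,
\[
\Pb_{(-\delta,0)}(F')\le O(\log T/T)+\big(T^{1/4}\,O(\log T/T)\big)^{1/2}=O(T^{-1/4}).
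\]
Since $\{T_c\le1\}\subseteq F'$ and $F\setminus F'\subseteq\{T_c\ge3\}$, both claims hold on $(-\delta,0)$.

\mypara{Part (b).} Let $p$ and $p'$ be the probabilities of $\{T_c=0\}$ under $(0,1)$ and $(0,-1)$. This event is an intersection of independent events, one for each party, stating that the party never calls a round when left alone. Conditionally on it, the actions of client $1$ therefore have the same law in both instances. Hence
\[
\min\{p,p'\}\,\gamma T\le R_{(0,1)}(T)+R_{(0,-1)}(T)=o(T).
\]
So one of $p,p'$ tends to zero along a subsequence. \qed

\section{Proofs for Regret Analysis}

We use three consequences of the definitions:
\begin{equation}\label{eq:basic}
S_k\ge M\sqrt{d_k},\qquad H\ge MK(\alpha^2+M\gamma^2),\qquad H\le2M^2K/d^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:good}}

Give each task its own independent table of rewards. Its quotas are fixed when it is opened, before any entry is seen. Since $\sum_n1/q_n\le2$, each quantity in the definition of a good run is conditionally subgaussian with variance proxy at most $\eps_r^2/\ell$. It deviates by more than $\eta\eps_r/4$ with probability at most $2e^{-\eta^2\ell/32}=2e^{-8\lambda}$. There are at most $2MK$ such quantities per level, and finished tasks have level at most $e^\lambda$. The total failure probability is at most $4MKe^{-7\lambda}\le e^{-4\lambda}$.

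In a good run, mixed means at level $r$ are estimated within $\eta\eps_r/2$. While the optimal arm is active, every empirical gap is therefore within $\eta\eps_r$ of the true gap. By induction the optimal arm survives. A recorded gap exceeds $\eps_r$, which proves (a).

An arm that survives level $r-1$ has gap at most $(1+\eta)\eps_{r-1}\le3\eps_r$. A client at level $r$ has a suboptimal active arm, so $d_{k^*_m,m}\le3\eps_r$ as well. This proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:help}}

There are no helping pulls at level $1$. Consider a global task $(k,r)$ with $r\ge2$. Lemma~\ref{lem:good} gives
\begin{equation}\label{eq:u}
d_k\le3\eps_r,\qquad\tfrac34u_n\le d_{k,n}\le\tfrac54u_n\quad(n\in E).
\end{equation}
Hence $\sum_{n\in E}d_{k,n}q_n\le\frac54(\sum_{n\in E}\sqrt{u_n})^2\le\frac53S_k^2$. The helping pulls of the task thus have loss $O(D(M+\gamma^2\ell S_k^2/\eps_r^2))$.

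For each arm, at most $\rho$ such tasks are opened, and the sum of $\eps_r^{-2}$ over them is $O(d_k^{-2})$. The total is $O(D(MK\rho+\ell H))$, and $\ell H=O(Q)$. \qed

\subsection{Proof of Lemma~\ref{lem:wait}}

\mypara{The first level.} All level-$1$ tasks are finished by time $t_1$, unless the run is aborted earlier. By \eqref{eq:basic},
\[
Mt_1\le2MK\big(1+(\alpha^2+2M\gamma^2)\ell/\eta\big)=O(Q).
\]
So the loss up to time $t_1$ is $O(DQ)$.

\mypara{Work at later levels.} A global task $(k,s)$ with $s\ge2$ is opened only after $(k,s-1)$ is finished. Each client in its set $E$ eliminated $k$ at a level below $s$, so $u_n\ge\eps_s$. With \eqref{eq:u}, this gives $q_n\le M+2S_k/\sqrt{\eps_s}$ for all $n$.

Let $U_m(s)$ be the total length of the local tasks of client $m$ and of all global tasks that are ever opened at level $s$. By Lemma~\ref{lem:good}(b), for $s\ge2$,
\[
U_m(s)\le\sum_{k:\,d_{k,m}\le3\eps_s}\Big(1+\frac{\alpha^2\ell}{\eps_s^2}\Big)+\sum_{k:\,d_k\le3\eps_s}\Big(1+\frac{2\gamma^2\ell M}{\eps_s^2}+\frac{4\gamma^2\ell S_k}{\eps_s^{5/2}}\Big).
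\]
Summing the geometric series and using $M\sqrt{d_k}\le S_k$, we obtain
\begin{equation}\label{eq:work}
\sum_m\sum_{s\ge2}\eps_sU_m(s)=O\Big(MK+\sum_{k,m}\frac{\alpha^2\ell}{d_{k,m}}+\gamma^2\ell\sum_k\Big(\frac{M^2}{d_k}+\frac{MS_k}{d_k^{3/2}}\Big)\Big)=O(Q).
\end{equation}

\mypara{Completion times.} All tasks that client $m$ needs at level $r\ge2$ have been opened by time $\tau_m(r-1)$. While one of these global tasks is unfinished, the priority rule gives every even slot to a task of level between $2$ and $r$. Her local tasks receive the odd slots. All her tasks are therefore finished within $2\sum_{s=2}^rU_m(s)$ further slots. For any $t\ge t_1$, the interval $[t,3t/2]$ contains one of the times $t_i$. Thus
\[
\tau_m(r)\le\tfrac32\tau_m(r-1)+3\sum\nolimits_{s=2}^rU_m(s),
\]
and this also holds if the run ends first.

Let $X_m=\sum_r\eps_r\tau_m(r)$, which is a finite sum. Multiply the last inequality by $\eps_r=\eps_{r-1}/2$ and sum over $r$ to get
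\[
X_m\le t_1+\tfrac34X_m+6\sum\nolimits_{s\ge2}\eps_sU_m(s).
\]
By \eqref{eq:work}, $\sum_mX_m=O(Q)$. The run ends at some time $\tau_m(r)$. Either $r=1$, or $\eps_r\ge d/3$ by Lemma~\ref{lem:good}(b). In both cases the duration is $O(Q/d)$.

\mypara{Loss after $t_1$.} Apart from helping pulls, client $m$ makes two kinds of pulls.

The first kind consists of pulls for local tasks and pulls made when none is due. They use a currently active arm. At level $s$ there are at most $\tau_m(s)$ of them, each with loss at most $3\eps_s$. Once she is done, they have no loss. Their total loss is at most $3X_m$.

The second kind serves global tasks $(k,r)$, $r\ge2$, that were opened while $k\in A_m$. She may have eliminated $k$ by the time of the pull, so we charge these pulls to her level just after the opening. If she was already done, then $k=k^*_m$ and there is no loss. If she was at level $s\ge2$, each pull has loss at most $3\eps_s$.

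Her quota in such a task is $b_r:=1+\lfloor2\gamma^2\ell M/\eps_r^2\rfloor\le4b_{r-1}$. The preceding task $(k,r-1)$ has length at least $b_{r-1}$, because the client who requested it was outside its set $E$. It was finished before the opening of $(k,r)$, and hence by time $\tau_m(s)$. Distinct tasks have distinct predecessors, which occupy disjoint slots. At most $4\tau_m(s)$ pulls are therefore charged to level $s$, and the second kind has total loss at most $12X_m$.

Summing over $m$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

We have $1/y_{k,n}\le1/\hat x_{k,n}+\eta\hD_{\min}^2/4$ and $\sum_nw_{n,m}^2\le1$. Feasibility of $\hat x$ then gives
\[
\sum\nolimits_nw_{n,m}^2\big(1/y_{k,n}+1/y_{a_m,n}\big)\le(1+\eta)\hD_{k,m}^2/2.
\]
So $Z_{k,m}$ is subgaussian with variance proxy at most $(1-2\eta)^2\hD_{k,m}^2/(2\log T)$.

If $a_m\ne k^*_m$, then $Z_{k^*_m,m}$ has negative mean. It reaches its threshold in \eqref{eq:test} with probability at most $e^{-\log T}$, which proves (a).

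After a good run, $Z_{k,m}$ has mean $\Delta_{k,m}\ge(1-\eta)\hD_{k,m}$. It falls below its threshold with probability at most $e^{-\eta^2\log T}=e^{-\lambda/\eta^2}\le e^{-16\lambda}$, and a union bound gives the rejection probability. The length bound follows from $\hD_{\min}\ge4d/5$.

For the loss, let $x^*$ solve \eqref{eq:program}. Since $(1-\eta)\hD_{k,m}\le\Delta_{k,m}\le(1+\eta)\hD_{k,m}$, the allocation $(1+\eta)^2x^*$ is feasible for the estimated program. With sums over suboptimal pairs,
\[
\sum\Delta_{k,m}\hat x_{k,m}\le(1+\eta)\sum\hD_{k,m}\hat x_{k,m}\le(1+\eta)^3\sum\hD_{k,m}x^*_{k,m}\le\frac{(1+\eta)^3}{1-\eta}c^*.
\]
Finally, $y\le\hat x$, pulls of $a_n=k^*_n$ by client $n$ have no loss, and rounding adds at most $DMK$. \qed

\subsection{Proof of Lemma~\ref{lem:comm}}\label{app:comm}

Since $t_1\ge4$, we have $t_{i+1}\ge4t_i/3$, so a run has $O(\lambda)$ rounds. The $\lambda_j$ double and are at most $\log T$ in the loop. Thus $J=O(\log T)$ always.

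Let $\mathcal G$ be the event that every run in the loop is good and that the test, if performed, accepts. By Lemmas~\ref{lem:good} and~\ref{lem:test},
\begin{equation}\label{eq:G}
\Pb(\mathcal G^c)\le\sum\nolimits_je^{-4\lambda_j}+MKe^{-16\lambda_0}\le3e^{-4\lambda_0}\le3\log^{-8}T.
\end{equation}
Hence $\mathcal G^c$ contributes $O(\log^{-7}T)$ to $\Eb J$.

\mypara{The last epoch.} Put $L=\Lambda+\log\log T$. In epoch $j$ we have $\lambda_j\eta_j^{-3}=\eta_j\log T$ and $1/\eta_j\le\log^{1/4}T$. By Lemmas~\ref{lem:wait} and~\ref{lem:test} and by \eqref{eq:basic}, a good run and its test are each shorter than $N=c_0M^2Kd^{-3}\log^2T$, for an absolute constant $c_0$.

Let $j^*$ be the first index with $e^{\lambda_{j^*}}\ge N+1$. Then $\lambda_{j^*}=O(L)$. A good run in epoch $j^*$ is not aborted, and its test is performed. One of the following therefore holds:
\begin{enumerate}
\item[(I)] $\eta_{j^*}\le1/4$. Then $\eta_{j^*}=O(\theta)$, and on $\mathcal G$ the algorithm commits in an epoch $j\le j^*$.
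\item[(II)] $\eta_{j^*}>1/4$. Then $\log T=O(L)$ and $\theta=\Omega(1)$.
\end{enumerate}
In both cases $\Eb J=O(L)$.

\mypara{Removing the dependence on $T$.} Let $c_1$ be a small absolute constant, and suppose first that $\eta_0\le c_1d^2$. Then $\log T\ge\eta_0^{-4}$ is large, and
\[
t_1\le2K(1+512M\eta_0\log T)\le MK\log^2T=e^{\lambda_0}.
\]
In a good run of epoch $0$, every suboptimal arm has empirical gap at least $d-\eta_0\eps_1>\eps_1$, so the run succeeds at its first round. The test has length $O(K\log T/\eta_0^2)=O(K\log^{3/2}T)$, which is also at most $e^{\lambda_0}$. On $\mathcal G$ there are thus one run and two rounds, and $\Eb J=O(1)$. On a fixed instance this case applies for all large $T$, which gives $\Eb T_c\to2$.

Suppose instead that $\eta_0>c_1d^2$. Since $\lambda_0\le(2+\log(MK))\sqrt{\log T}$, we get $\sqrt{\log T}\le(2+\log(MK))(c_1d^2)^{-4}$. Hence $L=O(\Lambda)$, and again $\Eb J=O(\Lambda)$. \qed

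\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

We use $\mathcal G$ and cases (I) and (II) from Appendix~\ref{app:comm}. By \eqref{eq:G}, $\Pb(\mathcal G^c)=O(\theta)$.

\mypara{Failures.} Epoch $j$, including its test, lasts at most $2e^{\lambda_j}$ slots. The epochs whose runs are not good contribute expected loss at most $\sum_je^{-4\lambda_j}\cdot2DMe^{\lambda_j}=O(D)$. A final run that is not good, together with the commitment after it, contributes at most $T^{-4}\cdot2DMT=O(D)$. A wrongly accepted test contributes at most $DM$, by Lemma~\ref{lem:test}(a). All other commitments have no loss.

\mypara{Good runs.} By Lemmas~\ref{lem:help} and~\ref{lem:wait}, the good runs have total loss
\[
O\Big(DMKJ+DH\sum\lambda\eta^{-3}\Big),
\]
where the sum is over these runs. Epoch $j$ contributes $\eta_j\log T$ to the sum, and the final run contributes $64\log T$. The $\eta_j$ grow geometrically, so the sum is always $O(\log T)$. On $\mathcal G$ it is $O(\theta\log T)$, in both case (I) and case (II). With Lemma~\ref{lem:comm}, the expected loss is $O(DMK\Lambda+\theta DH\log T)$.

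\mypara{The test after a good run.} There is at most one such test. Its accuracy $\eta_j$ is at most $1/4$, and is $O(\theta)$ on $\mathcal G$. By Lemma~\ref{lem:test}(b), its expected loss is at most $(1+O(\theta))c^*\log T+DMK$.

Communication adds $O(CM\Lambda)$. Adding these terms and using $c^*\le16DH$ proves the bound. On a fixed instance $\theta\to0$, so the algorithm is consistent, and Theorem~\ref{thm:lower} gives the Gaussian limit.

The bound in Corollary~\ref{cor:main} follows from $H\le2c^*$. Its last claim holds because $\log T\ge c\epsilon^{-4}\log(MK/(\epsilon d))$ implies $\Lambda+\log\log T\le\epsilon^4\log T$ when $c$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:enhance}}

\mypara{Silent verification.} If \eqref{eq:quiet} holds for all clients, then
\[
\Big|\sum\nolimits_nw_{n,m}\hat\mu_{k,n}-\bar\mu'_{k,m}\Big|\le\eta\hD_{\min}\quad\text{for all }k,m.
\]
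The run ended at level $1$, so $\hD_{k,m}=\bar\mu'_{a_m,m}-\bar\mu'_{k,m}$, and \eqref{eq:test} follows. The modification therefore changes no action and adds no round, and Theorem~\ref{thm:main} is preserved.

Fix an instance, let $T\to\infty$, and write $\eta=\eta_0$. By Appendix~\ref{app:comm}, on $\mathcal G$ the first run succeeds at its first round and the test accepts. The quantities $\alpha\bar\mu^l_{k,n}(1)$ and $M\gamma\bar\mu^g_{k,n}(1)$ have variance $O(\eta/\ell)=o(\eta^2)$.

After a good run, the recorded gaps are within constant factors of the true ones. The bound $\hat x_{k,n}\ge2w_{n,n}^2/\hD_{k,n}^2$ for $k\ne a_n$ then shows that all $N_{k,n}$ are $\Omega(\log T)$. Thus $\hat\mu_{k,n}$ has conditional variance $O(1/\log T)=o(\eta^2)$.

By Chebyshev's inequality, \eqref{eq:quiet} holds for all clients with probability tending to one. On $\mathcal G$ there are at most two rounds, and $\mathcal G^c$ contributes $o(1)$ to $\Eb T_c$. Hence $\Eb T_c\to1$.

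\mypara{Three rounds.} The bound $T_c\le3$ holds by construction. Fix an instance and take $T$ large. With probability at least $1-3\log^{-8}T$, the first run is good, it succeeds at its first round, and the test accepts. There are then two rounds, and the loss is at most
\[
DMt_1+(1+O(\eta_0))c^*\log T+DMK=(c^*+o(1))\log T.
\]
In all cases the algorithm commits within $O(\log^2T)$ slots, so exploration outside this event contributes $o(1)$. A wrong commitment has probability at most $1/T+MK\exp(-d^2\log^2T/4)$ and contributes $O(1)$. \qed

\section{General Weights at Finite Horizons}\label{app:star}

Take $M\ge2$, $K=2$, $C=0$ and $T=M^2$. Let $w_{1,1}=1$, and for $m\ge2$ let $w_{1,m}=1-1/M$ and $w_{m,m}=1/M$. Consider the two Gaussian instances with $\mu_{2,1}=\pm1/M$ and all other means zero. The gaps of suboptimal arms lie in $[1/(2M),1/M]$.

On the suboptimal arm, allocate $16M^2$ to client $1$ and $16$ to every other client. This is feasible in \eqref{eq:program}, so $c^*=O(M)$. The bound of Corollary~\ref{cor:main} would thus be $O(M\log M)$.

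For any algorithm, however, the divergence between the two instances is at most $T(2/M)^2/2=2$. By the Bretagnolle--Huber inequality, the two probabilities that a given client pulls her suboptimal arm in a given slot sum to at least $e^{-2}/2$. Summing over clients and slots gives regret $\Omega(M^2)$ on one of the instances. \qed

\end{document}
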